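# The exact convergence factor of an alternate direction iteration for the planar Stokes problem with no-slip walls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the convergence factor and the optimal parameter of the dimensional alternate direction iteration with singular diagonal shifts, applied to the steady two-dimensional Stokes problem with no-slip walls. For the undiscretized problem on any bounded Lipschitz domain, and for every value of the parameter $\alpha$, the factor is expressed through the angle between two spaces of holomorphic functions. It is always at least $3-2\sqrt2$, so the factor $7-4\sqrt3$ predicted by Fourier analysis is never reached. We obtain closed formulas for the disk and for the axis-parallel square. On the square with viscosity $\nu$, the optimal parameter is $0.8887\ldots/\nu$ and the optimal factor is $0.3846\ldots$. For every $\alpha$, the factor of the square bounds that of the MAC discretization on every uniform $N\times N$ grid, and it is the limit of these factors as $N\to\infty$.

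**MSC:** 65F10; 65N22; 76D07; 30H20

**Keywords:** Alternate direction iteration; Dimensional splitting; Stokes problem; Optimal parameter; Friedrichs inequality

## 1 Introduction

Our subject is the saddle point system

$$\mathscr Az:=\begin{bmatrix}A_1&0&B_1^T\\0&A_2&B_2^T\\-B_1&-B_2&0\end{bmatrix}\begin{bmatrix}u_1\\u_2\\p\end{bmatrix}=\begin{bmatrix}f_1\\f_2\\f_3\end{bmatrix}=:b\tag{1}$$

of steady Stokes flow, in the following setting:

- $\Omega\subset\mathbb R^2$ is a bounded connected Lipschitz domain;
- $u_1,u_2\in H_0^1(\Omega)$, and $p$ lies in the space $L_0^2(\Omega)$ of functions with mean zero;
- $A_i=-\nu\Delta$ and $B_i=-\partial_i$, with constant $\nu>0$.

On the square we also treat the marker-and-cell (MAC) discretization of (1).

Benzi and Guo [2] introduced the dimensional splitting $\mathscr A=\mathscr A_1+\mathscr A_2$, where

$$\mathscr A_1=\begin{bmatrix}A_1&0&B_1^T\\0&0&0\\-B_1&0&0\end{bmatrix},\qquad \mathscr A_2=\begin{bmatrix}0&0&0\\0&A_2&B_2^T\\0&-B_2&0\end{bmatrix},$$

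and Benzi et al. [3] derived from it the relaxed dimensional factorization (RDF). Luo, Cui and Zhang [1] took the shifts $\mathscr D_1=\operatorname{diag}(0,\alpha I,\frac\alpha2I)$ and $\mathscr D_2=\operatorname{diag}(\alpha I,0,\frac\alpha2I)$. The first of their two alternate direction iterative (ADI) methods is

$$\begin{cases}(\mathscr D_1+\mathscr A_1)z^{n+1/2}=(\mathscr D_1-\mathscr A_2)z^n+b,\\(\mathscr D_2+\mathscr A_2)z^{n+1}=(\mathscr D_2-\mathscr A_1)z^{n+1/2}+b.\end{cases}\tag{2}$$

They proved convergence for sufficiently small $\alpha$, without a rate. Shifts of this kind had been used earlier by Gander, Niu and Xu [4] under the name of selective relaxation.

A user of these methods needs to know how to choose $\alpha$ and how fast the iteration then converges. The existing answers rest on Fourier analysis [3, 4] or on algebraic estimates [5], and the influence of the boundary conditions was explored numerically in [4]. For (2), Fourier analysis recommends $\nu\alpha=\sqrt3$ and predicts the factor $7-4\sqrt3\approx0.072$. In the presence of no-slip walls the two directional operators do not commute and that analysis does not apply. To our knowledge, the true factor was not known for any bounded no-slip domain.

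We prove the following about the convergence factor $\rho(\alpha)$ of (2).

- On every domain as above, $\rho(\alpha)$ and the unique optimal parameter are given exactly by one geometric function $\Gamma(\psi)$, the cosine of the angle between two spaces of holomorphic functions (Theorem 1).
- This yields closed formulas for the disk and the axis-parallel square. For every $\alpha$, no polygon with axis-parallel sides has a smaller factor than the square (Theorems 2 and 3).
- The factor of the square is the best mesh-independent bound for the MAC scheme on uniform $N\times N$ grids (Theorem 4).

The limit $\alpha\to\infty$ corresponds to $\psi\to0$ and leads back to known results. The number $\Gamma(0)$ is the constant of Friedrichs [6], and $\Gamma(0)=1-2\beta^2$, where $\beta$ is the inf-sup constant [7, 8]. The bound $\beta^2\le\frac12-\frac1\pi$ for the square comes from its corners [9], and Liu [10] recently proved that equality holds. Our lower bound adapts the corner concentration argument of [6, 9]. Our upper bound starts from a separation of variables of the classical kind, as in [11]. Like Liu's proof it ends with a Schur test, though for a different matrix. The main new step is Lemma 4, which connects the iteration at finite $\alpha$ with a problem of Friedrichs type.

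Section 2 reduces the method to an iteration for the pressure. Section 3 treats general domains, and Sect. 4 treats the square and its discretization. The formulas are evaluated in Sect. 5, and Sect. 6 concludes.

## 2 The ADI method

In (2) one has $u_1^{n+1}=u_1^{n+1/2}$, and $u_2^{n+1/2}$ is never used. The method therefore reads

$$\begin{aligned}A_1u_1^{n+1}+B_1^Tp^{n+1/2}&=f_1,&\tfrac\alpha2(p^{n+1/2}-p^n)&=B_1u_1^{n+1}+B_2u_2^n+f_3,\\A_2u_2^{n+1}+B_2^Tp^{n+1}&=f_2,&\tfrac\alpha2(p^{n+1}-p^{n+1/2})&=B_1u_1^{n+1}+B_2u_2^{n+1}+f_3.\end{aligned}$$

This form makes sense both before and after discretization. Put

$$a=\nu\alpha/2,\qquad S_i=\nu B_iA_i^{-1}B_i^T.$$

For $n\ge1$ the pressure errors $\delta p^n$, which determine the velocity errors, obey the Peaceman–Rachford recursion [12]

$$(a+S_1)\delta p^{n+1/2}=(a-S_2)\delta p^n,\qquad(a+S_2)\delta p^{n+1}=(a-S_1)\delta p^{n+1/2}.$$

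Each step thus multiplies $(a+S_2)\delta p^n$ by

$$T=C_1C_2,\qquad C_i=(a-S_i)(a+S_i)^{-1}.\tag{3}$$

The convergence factor $\rho(\alpha)$ is the spectral radius $\rho(T)$.

The operators $S_i$ are self-adjoint on $L_0^2(\Omega)$. They do not depend on $\nu$ or on the scale of $\Omega$, and

$$0\le S_i\le I,\qquad\beta^2:=\min\operatorname{sp}(S_1+S_2)>0,\tag{4}$$

where $\operatorname{sp}$ denotes the spectrum. The last inequality holds because the divergence maps $H_0^1(\Omega)^2$ onto $L_0^2(\Omega)$ [13]. We also have $S_1+S_2\le I$, since $\|\operatorname{div}u\|\le\|\nabla u\|$ on $H_0^1(\Omega)^2$.

For $\theta\ge1$ define

$$R_i=\theta-S_i,\qquad\Phi(\theta)=\|R_1^{1/2}R_2^{1/2}\|^2,\qquad h(\theta)=\theta^2-\Phi(\theta).$$

Then $\Phi(\theta)=\max\operatorname{sp}(R_1R_2)$. For $\theta>1$, the inequality $\Phi(\theta)\le c^2$ is equivalent to $R_1\le c^2R_2^{-1}$. Multiplying out gives

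$$(a+S_1)\Big(\frac{\theta-a}{\theta+a}-T\Big)(a+S_2)=\frac{2a}{\theta+a}\,(\theta^2-a^2-R_1R_2).\tag{5}$$

## 3 The convergence of the ADI method on a general domain

The first three lemmas hold for any self-adjoint pair on a Hilbert space that satisfies (4). Let $m=\max\{0,(1-a)/(1+a)\}$.

**Lemma 1** *We have $\rho(T)<1$. If $\rho(T)>m$, then $\rho(T)\in\operatorname{sp}(T)$.*

*Proof* Let $\lambda\in\operatorname{sp}(T)$ with $|\lambda|=\rho(T)>m$. There are unit vectors $p_n$ such that $q_n=C_2p_n$ satisfies $C_1q_n-\lambda p_n\to0$. Along a subsequence, $\langle p_n,q_n\rangle\to t\in\mathbb R$ and $\|q_n\|^2\to Q$. The number $\lambda t=\lim\langle C_1q_n,q_n\rangle$ is real.

From $-m\le C_i\le I$ we get $C_i^2\le(1-m)C_i+m$. Hence

$$0\le Q\le(1-m)t+m,\qquad|\lambda|^2\le(1-m)\lambda t+mQ,$$

and so $0<|\lambda|^2-m^2\le(1-m)t(\lambda+m)$. It follows that $t\ne0$ and that $\lambda$ is real. If $\lambda<-m$, division by $\lambda+m$ gives $\lambda-m\ge(1-m)t\ge-m$, which is absurd. Thus $\lambda=\rho(T)$.

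Finally, $\|T\|\le1$, and $1\notin\operatorname{sp}(T)$ because $(a+S_1)(I-T)(a+S_2)=2a(S_1+S_2)$. ∎

**Lemma 2** *The function $h$ is continuous, positive and strictly increasing on $[1,\infty)$. The quotient $h(\theta)/\theta^2$ is strictly decreasing, and $h(\theta)/\theta\to\beta^2$ as $\theta\to\infty$.*

*Proof* Continuity is clear. The limit follows from $\theta^{-2}\Phi(\theta)=\|I-\theta^{-1}(S_1+S_2)\|+O(\theta^{-2})$.

Let $\theta>1$, $\delta>0$ and $c=\Phi(\theta+\delta)^{1/2}\ge\delta$. The scalar inequality $c^2/(t+\delta)\le(c-\delta)^2/t+\delta$ gives

$$R_1+\delta\le c^2(R_2+\delta)^{-1}\le(c-\delta)^2R_2^{-1}+\delta.$$

So $\theta-\Phi(\theta)^{1/2}$ is nonincreasing. Its limit is $\beta^2/2>0$. Hence $h>0$, and $h/\theta^2$ decreases strictly.

Next,

$$\Phi(\theta+\delta)-\delta(\theta+\delta)\le\|R_2^{1/2}R_1R_2^{1/2}+\delta R_2\|\le\Phi(\theta)+\delta\theta,$$

so $h$ is nondecreasing. Suppose that $h$ is constant near some $\theta>1$. Then the last inequality is an equality for small $\delta$. Hence there are unit vectors with $S_2p_n\to0$ and $\langle R_2^{1/2}R_1R_2^{1/2}p_n,p_n\rangle\to\Phi(\theta)$, and they satisfy $\langle S_1p_n,p_n\rangle\to h(\theta)/\theta$. Testing $\Phi(\theta')$ with the same vectors gives $h(\theta')\le\theta'h(\theta)/\theta<h(\theta)$ for $1\le\theta'<\theta$, a contradiction. ∎

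**Lemma 3** *Let $\theta_a=1$ if $a^2\le h(1)$, and let $\theta_a$ solve $h(\theta_a)=a^2$ otherwise. Then*

$$\max\{m,\rho(T)\}=\frac{\theta_a-a}{\theta_a+a}.\tag{6}$$

*For $a^2\ge h(1)$ this number belongs to $\operatorname{sp}(T)$, equals $\rho(T)$, and increases strictly with $a$.*

*Proof* Since $\theta_a\ge\max\{1,a\}$, the right side of (6) is at least $m$. It equals $m$ when $a^2\le h(1)$. When $a^2\ge h(1)$ we have $\theta_a^2-a^2=\Phi(\theta_a)$, so it belongs to $\operatorname{sp}(T)$ by (5).

If $\rho(T)$ were larger, Lemma 1 would give $(\theta-a)/(\theta+a)\in\operatorname{sp}(T)$ for some $\theta>\theta_a$. Then (5) would give $h(\theta)\le a^2$, contradicting Lemma 2. The monotonicity in $a$ follows from $(a/\theta_a)^2=h(\theta_a)/\theta_a^2$. ∎

In particular, a pointwise larger function $h$ cannot give a larger value in (6).

We now return to the Stokes problem and use complex-valued functions. For $0\le\psi\le\pi/4$ set

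$$\mu=ie^{i\psi},\qquad\zeta_\pm(x)=x_1\pm\mu x_2.$$

Let $\mathcal H_\pm$ be the subspace of $L_0^2(\Omega)$ consisting of the holomorphic functions of $\zeta_\pm$, and define

$$\Gamma(\psi)=\sup_{0\ne G_\pm\in\mathcal H_\pm}\frac{|\langle G_+,G_-\rangle|}{\|G_+\|\,\|G_-\|}.\tag{7}$$

Let $D_\pm=\partial_1\pm\mu\partial_2$ act on $H_0^1(\Omega)$. Integration by parts gives

$$\langle\partial_1v,\partial_2w\rangle=\langle\partial_2v,\partial_1w\rangle,\qquad v,w\in H_0^1(\Omega).\tag{8}$$

Hence $\|D_\pm v\|^2\ge(1-\sin\psi)\|\nabla v\|^2$. The ranges of $D_\pm$ are therefore closed, and the orthogonal projections $P_\pm$ onto them depend continuously on $\psi$ in norm.

By Weyl's lemma, $I-P_\pm$ is the projection of $L_0^2(\Omega)$ onto $\mathcal H_\mp$. The sum of the projections onto two nonzero subspaces has norm one plus the cosine of their angle. Thus $S^\psi=\frac12(P_++P_-)$ satisfies

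$$\min\operatorname{sp}(S^\psi)=\tfrac12(1-\Gamma(\psi)).\tag{9}$$

The two ranges add up to $\operatorname{div}H_0^1(\Omega)^2=L_0^2(\Omega)$, so this minimum is positive. Consequently $\Gamma$ is continuous and $0\le\Gamma<1$.

To a pair $(\theta,a)$ with $\theta\ge1$ and $0<a^2\le\theta/2$ we attach the quantities

$$g=\theta-a^2,\quad c=\sqrt{\theta^2-a^2},\quad\sigma=\frac{a^2}g,\quad\gamma=\frac cg,\quad\varepsilon=\frac1g=4\sin^2\psi,\tag{10}$$

where $0<\psi\le\pi/4$. They satisfy

$$\theta/g=1+\sigma,\qquad\gamma^2=(1+\sigma)^2-\varepsilon\sigma=|1+\sigma e^{2i\psi}|^2.\tag{11}$$

**Lemma 4** *With the notation (10), $c^2\in\operatorname{sp}(R_1R_2)$ if and only if $a^2/\theta\in\operatorname{sp}(S^\psi)$.*

*Proof* Call a bounded Hermitian form regular if the operator representing it has a bounded inverse. For $\tau\in\mathbb C$ consider, on $H_0^1(\Omega)^2$, the form

$$q_\tau(u)=\sigma\big(\|\partial_2u_1\|^2+\|\partial_1u_2\|^2\big)-\|\partial_1u_1\|^2-\|\partial_2u_2\|^2-2\operatorname{Re}\big(\tau\langle\partial_1u_1,\partial_2u_2\rangle\big).$$

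Multiplying $u_1$ by a unimodular constant shows that the regularity of $q_\tau$ depends only on $|\tau|$. We shall use twice that $I-XY$ is invertible exactly when $I-YX$ is.

By block elimination, $c^2-R_1R_2$ is invertible if and only if

$$\begin{bmatrix}R_1&-c\\-c&R_2\end{bmatrix}=E-XX^*,\qquad E=\begin{bmatrix}\theta&-c\\-c&\theta\end{bmatrix},\quad Xu=\begin{bmatrix}\partial_1u_1\\\partial_2u_2\end{bmatrix},$$

is invertible. Here the velocity space carries the norm $\|\nabla u\|$. Equivalently, $I-X^*E^{-1}X$ is invertible. The form of this operator is

$$\|\nabla u\|^2-a^{-2}\big(\theta\|\partial_1u_1\|^2+\theta\|\partial_2u_2\|^2+2c\operatorname{Re}\langle\partial_1u_1,\partial_2u_2\rangle\big)=\sigma^{-1}q_\gamma(u).$$

Now put $s=a^2/\theta=\sigma/(1+\sigma)$. We have $2S^\psi=YY^*$, where $Y(v_+,v_-)=D_+v_++D_-v_-$ and the squared norm of $(v_+,v_-)$ is $\|D_+v_+\|^2+\|D_-v_-\|^2$. So $s-S^\psi$ is invertible if and only if $2s-Y^*Y$ is. The form of the latter is

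$$s\|D_+v_+-D_-v_-\|^2-(1-s)\|D_+v_++D_-v_-\|^2.$$

In the variables $u_1=v_++v_-$ and $u_2=\mu(v_+-v_-)$ it becomes, by (8),

$$s\|\mu\partial_2u_1+\bar\mu\partial_1u_2\|^2-(1-s)\|\operatorname{div}u\|^2=(1-s)\,q_{1-\sigma\mu^2}(u).$$

Since $|1-\sigma\mu^2|=\gamma$ by (11), the two invertibility conditions agree. ∎

**Lemma 5** *Fix $\theta\ge1$. For $0\le s\le\frac12$ define $\psi_s\in(0,\pi/4]$ by $4\theta(1-s)\sin^2\psi_s=1$. Then $h(\theta)/\theta$ is the smallest $s$ with $\Gamma(\psi_s)\ge1-2s$, and equality holds for this $s$.*

*Proof* The continuous function $1-2s-\Gamma(\psi_s)$ is positive at $0$ and nonpositive at $\frac12$. Let $s_0$ be its first zero. By (9), $s\notin\operatorname{sp}(S^{\psi_s})$ for $s<s_0$, while $s_0\in\operatorname{sp}(S^{\psi_{s_0}})$. By Lemma 4, $\theta s_0$ is the smallest positive $a^2$ with $\theta^2-a^2\in\operatorname{sp}(R_1R_2)$. That number is $h(\theta)$. ∎

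**Theorem 1** *Let $\Omega$ be a bounded connected Lipschitz domain in the plane. The equation $2(1+\Gamma(\psi))\sin^2\psi=1$ has a smallest positive root $\psi_*\le\pi/4$. Put $\nu\alpha_*=\sqrt{2(1-\Gamma(\psi_*))}$. Then the convergence factor of (2) for the undiscretized problem is*

$$\rho(\alpha)=\frac{2-\nu\alpha}{2+\nu\alpha}\qquad\text{for }0<\alpha\le\alpha_*.\tag{12}$$

*For $\alpha\ge\alpha_*$ it is given by the one-to-one parametrization*

$$\nu\alpha=\frac1{\sin\psi}\sqrt{\frac{1-\Gamma(\psi)}{1+\Gamma(\psi)}},\qquad\rho(\alpha)=\frac{1-\sin\psi\sqrt{1-\Gamma(\psi)^2}}{1+\sin\psi\sqrt{1-\Gamma(\psi)^2}},\qquad0<\psi\le\psi_*.\tag{13}$$

*The parameter $\alpha_*$ is the unique minimizer of $\rho$. Moreover $\nu\alpha_*\le\sqrt2$ and $\rho(\alpha_*)\ge3-2\sqrt2$.*

*Proof* For $\theta\ge1$ take $a^2=h(\theta)$. By Lemma 5 we have $a^2\le\theta/2$, and the angle $\psi=\psi(\theta)$ of (10) satisfies

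$$\theta=\frac1{2(1+\Gamma(\psi))\sin^2\psi},\qquad a^2=\frac{1-\Gamma(\psi)}2\,\theta.\tag{14}$$

The function $\psi(\theta)$ is continuous, and it is injective by (14). It tends to $0$ as $\theta\to\infty$, because $g\ge\theta/2$. So it maps $[1,\infty)$ bijectively onto $(0,\psi(1)]$, and (14) shows that $\psi(1)=\psi_*$ and $h(1)=(\nu\alpha_*/2)^2$. Substituting (14) into Lemma 3 gives (13).

For (12) it remains to show that $\rho(T)\ge m$. Take a nonzero $\chi\in C_c^\infty(\Omega)$, and let $v_n=\chi\sin(nx_1)$ and $p_n=\partial_1v_n/\|\partial_1v_n\|$. Then

$$\langle S_1p_n,p_n\rangle\ge\|\partial_1v_n\|^2/\|\nabla v_n\|^2\to1.$$

Since $S_1+S_2\le I$, it follows that $S_1p_n-p_n\to0$ and $S_2p_n\to0$. Hence $(a-1)/(a+1)\in\operatorname{sp}(T)$.

Thus $\rho$ decreases strictly up to $\alpha_*$, and by Lemma 3 it increases strictly afterwards. The last two bounds follow from $\Gamma\ge0$. ∎

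**Theorem 2** *For a disk, $\nu\alpha_*=\sqrt7/2$ and*

$$\rho(\alpha)=\Big(\frac{2\nu\alpha-1}{2\nu\alpha+1}\Big)^2\qquad\text{for }\alpha\ge\alpha_*.$$

*Proof* Let $U_n$ be the Chebyshev polynomials of the second kind. For unit vectors $e,e'$ one has [14]

$$\int_{|x|<1}U_n(e\cdot x)U_l(e'\cdot x)\,dx=\frac{\pi\delta_{nl}}{n+1}U_n(e\cdot e').$$

By analytic continuation in the polar angles of $e$ and $e'$, this holds for complex vectors with $e\cdot e=e'\cdot e'=1$.

Take $e_\pm=(1,\pm\mu)/\sqrt{1+\mu^2}$. Then $e_\pm\cdot\bar e_\pm=1/\sin\psi$ and $e_+\cdot\bar e_-=0$. Polynomials are dense among the square integrable holomorphic functions on an ellipse, so the functions $U_n(e_\pm\cdot x)$, $n\ge1$, form orthogonal bases of $\mathcal H_\pm$. Therefore

$$\Gamma(\psi)=\max_{n\ge1}\frac{|U_n(0)|}{U_n(1/\sin\psi)}=\frac{\sin^2\psi}{4-\sin^2\psi}.$$

Now (14) gives $\theta=2a^2+\frac18$, and Lemma 3 yields both assertions. ∎

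**Remark** The RDF preconditioner [3] with parameter $\alpha/2$ is obtained from $\mathscr A$ by inserting $-\frac2\alpha B_1^TB_2$ in position $(1,2)$ and $\frac\alpha2I$ in position $(3,3)$. Eliminating the velocities as in Sect. 2 turns its stationary iteration into $\frac12(I+T)$. For $\alpha\ge\alpha_*$, its convergence factor is therefore exactly $\frac12(1+\rho(\alpha))$.

## 4 The convergence of the ADI method on the square

Let $\Omega=(0,\pi)^2$. We treat the MAC scheme on $N\times N$ equal cells, $N\ge2$, together with the undiscretized problem, which we label $N=\infty$. The tangential no-slip condition is imposed in the usual way, by odd reflection into ghost cells. Discrete pressures have mean zero, and the $B_i$ are difference quotients. We write $h_N$ and $\rho_N$ for the corresponding quantities. Put

$$\eta=\frac\pi{2N},\qquad\xi_k=\frac{\sin k\eta}\eta,\qquad e_0=2^{-1/2},\qquad e_k=\cos k\eta\quad(1\le k<N).$$

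For $N=\infty$ this means $\eta=0$, $\xi_k=k$, and $e_k=1$ for $k\ge1$.

Let $p_{jk}$, with $0\le j,k<N$ and $(j,k)\ne(0,0)$, be the coefficients of a real pressure in the orthonormal cosine basis. On the $j$th mode in $x_1$, the operator $S_1$ acts as $\xi_j^2(\xi_j^2+L)^{-1}$, where $L$ is $-\partial_2^2$ with Dirichlet conditions, or its discretization. In particular $0\le S_i\le I$. Since only constants have zero discrete gradient, (4) holds.

For finite $N$, the matrix $L$ is the Neumann matrix with $2(N/\pi)^2$ added to its first and last diagonal entries. In the cosine basis it does not couple even and odd indices, and on either set it equals

$$\operatorname{diag}(\xi_k^2)+\frac4{\pi\eta}\,ee^T.$$

For $N=\infty$ the rank-one term is replaced by the constraint $\sum e_kv_k=0$ on the cosine coefficients $v_k$ of the velocity.

Let each of $J,K$ be the set of even or the set of odd indices. Both $S_i$ preserve the pressures supported in $J\times K$. For these the Sherman–Morrison formula, or a Lagrange multiplier when $N=\infty$, gives

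$$\langle S_1p,p\rangle=\sum_{j,k}s_{jk}p_{jk}^2-\sum_{j\ge1}\frac1{d_j^K}\Big(\sum_kv_{jk}p_{jk}\Big)^2,\tag{15}$$

where

$$s_{jk}=\frac{\xi_j^2}{\xi_j^2+\xi_k^2},\qquad v_{jk}=\frac{\xi_je_k}{\xi_j^2+\xi_k^2},\qquad d_j^K=\frac{\pi\eta}4+\sum_{k\in K}\frac{e_k^2}{\xi_j^2+\xi_k^2}.$$

The formula for $S_2$ is obtained by exchanging the two directions.

Let $\psi_0=0.59213\ldots$ be the root of $\cos2\psi=2\psi/\pi$ in $(0,\pi/4)$, and let

$$\Gamma_0(\psi)=\frac{\psi\cot\psi}{\sqrt{\pi^2/4-\psi^2}}.\tag{16}$$

In Lemmas 6–9 we fix $0<\psi\le\psi_0$ and define $(\theta,a)$ by (14) with $\Gamma_0$ in place of $\Gamma$. The angle in (10) is then $\psi$ itself, and $\sigma=(1-\Gamma_0)/(1+\Gamma_0)$. We also set

$$\kappa=2-\varepsilon,\qquad F(t)=1+\kappa t^2+t^4,\qquad\phi(t)=\frac{t^2-\gamma t-\sigma}{F(t)}.$$

**Lemma 6** *As $\psi$ runs over $(0,\psi_0]$, $\theta$ runs over $[1,\infty)$, and $\theta=1$ only at $\psi_0$. Moreover*

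$$\varepsilon\le\tfrac54,\qquad0.22\le\sigma\le\tfrac14,\qquad1.1\le\gamma\le\tfrac54-\tfrac\varepsilon{10},\qquad\int_0^\infty\phi(t)\,dt=0.$$

*Proof* The inequality $\theta\ge1$ is equivalent to $\psi/\sqrt{\pi^2/4-\psi^2}\le\cot2\psi$, hence to $2\psi/\pi\le\cos2\psi$. The cases of equality correspond. Also $\theta\to\infty$ as $\psi\to0$.

Since $\cos(3\pi/8)>3/8$, we have $2\psi_0>3\pi/8$. So $\cos2\psi_0>3/8$, which gives $\varepsilon<5/4$. Next,

$$-(\log\Gamma_0)'=\frac2{\sin2\psi}-\frac1\psi-\frac\psi{\pi^2/4-\psi^2}\ge\frac{2\psi}3-\frac{16\psi}{3\pi^2}>0.$$

Thus $\sigma$ increases from $(\pi-2)/(\pi+2)>0.22$ to its value at $\psi_0$, where $\sigma=\varepsilon-1<1/4$ by (11). The bounds on $\gamma$ follow from $\gamma^2=1+\kappa\sigma+\sigma^2$.

Finally,

$$\int_0^\infty\frac{dt}F=\int_0^\infty\frac{t^2\,dt}F=\frac\pi{4\cos\psi},\qquad\int_0^\infty\frac{t\,dt}F=\frac\psi{\sin2\psi}.$$

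So $\int_0^\infty\phi=0$ means $\frac\pi2(1-\sigma)\sin\psi=\gamma\psi$. Since $\gamma^2=(1+\sigma)^2\cos^2\psi+(1-\sigma)^2\sin^2\psi$, this is (16). ∎

Take the weights $w_1=3/4$ and $w_k=1$ for $k\ne1$. Let $\phi_{jk}$ be $\phi$ with $\gamma$ replaced by $\gamma_{jk}=\gamma w_k/w_j$. For $1\le j<N$ define

$$\Sigma_j^K(N)=\frac{\pi\eta}4+\frac1{\xi_j^2}\sum_{k\in K}e_k^2\,\phi_{jk}(\xi_k/\xi_j).$$

**Lemma 7** *If $\theta>1$ and $\Sigma_j^K(N)\ge0$ for all $j$ and both parities $K$, then $h_N(\theta)\ge a^2$.*

*Proof* We must show that $R_1\le c^2R_2^{-1}$ on each class $J\times K$. We use (15) together with the identities

$$-\|V^*p\|^2=\min_y\{\|y\|^2-2\langle Vy,p\rangle\},$$

$$\langle(D+VV^*)^{-1}p,p\rangle=\min_z\{\|z\|^2+\|D^{-1/2}(p-Vz)\|^2\}.$$

They show that $c^2\langle R_2^{-1}p,p\rangle-\langle R_1p,p\rangle$ is the minimum, over sequences with $y_0=z_0=0$, of

$$\sum_{j\ge1}d_j^Ky_j^2+\sum_{k\ge1}d_k^Jz_k^2+\sum_{j,k}\Big[\frac{(cp_{jk}-v_{kj}z_k)^2}{\theta-s_{kj}}-(\theta-s_{jk})p_{jk}^2-2v_{jk}y_jp_{jk}\Big].$$

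We have $c^2-(\theta-s_{jk})(\theta-s_{kj})=g-s_{jk}s_{kj}\ge\frac14$. So the bracket is a convex quadratic in $p_{jk}$, and its minimum is

$$-\frac{(\theta-s_{kj})v_{jk}^2y_j^2+2c\,v_{jk}v_{kj}y_jz_k+(\theta-s_{jk})v_{kj}^2z_k^2}{g-s_{jk}s_{kj}}.$$

Estimate the mixed term by

$$2e_je_ky_jz_k\le e_k^2\frac{w_k}{w_j}y_j^2+e_j^2\frac{w_j}{w_k}z_k^2.$$

With $t=\xi_k/\xi_j$ we have $g-s_{jk}s_{kj}=gF(t)/(1+t^2)^2$ and

$$\frac1{1+t^2}-\frac{\theta-s_{kj}}{gF(t)}=\frac{t^2-\sigma}{F(t)}.$$

Collecting terms gives the lower bound $\sum_j\Sigma_j^K(N)y_j^2+\sum_k\Sigma_k^J(N)z_k^2\ge0$. For $N=\infty$ the rearrangement is legitimate, because the rearranged series are dominated by a multiple of $\sum d_j^Ky_j^2+\sum d_k^Jz_k^2$. ∎

**Lemma 8** *For $1\le j<N<\infty$ and both parities, $\Sigma_j^K(N)\ge\Sigma_j^K(\infty)$.*

*Proof* Put

$$\chi_{jk}(t)=1-t^2\phi_{jk}(t)=\frac{1+(\kappa+\sigma)t^2+\gamma_{jk}t^3}{F(t)}>0.$$

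Apply the identity $\sum_{l=1}^{n-1}\cot^2(l\pi/n)=(n-1)(n-2)/3$ with $n=N$ and $n=2N$. It shows that the sum of $\cot^2k\eta$ over $1\le k<N$ is $N(N-1)/2$ for odd $k$ and $(N-1)(N-2)/6$ for even $k$. Hence

$$\Sigma_j^K(N)=M_j^K-\sum_{k\in K,\ k\ge1}\eta^2\cot^2(k\eta)\,\chi_{jk}(\xi_k/\xi_j),$$

where

$$M_j^{\rm odd}=\frac{\pi^2}8,\qquad M_j^{\rm even}=\frac{\pi^2}{24}+\frac{\eta^2}3-\frac\sigma{2\xi_j^2}.$$

The same formula holds for $N=\infty$, with $k^{-2}$ in place of $\eta^2\cot^2k\eta$.

For $0<x<\pi/2$ we use the elementary inequalities

$$\frac1{\sin^2x}-\frac1{x^2}\le1-\frac4{\pi^2}<0.6,\qquad x\cot x\le1-\frac{x^2}3,\qquad x^3\cos x\le\sin^3x;\tag{17}$$

for the last one see [15]. The first gives $\frac\sigma2(\xi_j^{-2}-j^{-2})<\eta^2/3$, so $M_j^K$ is no smaller than its value for $N=\infty$. It remains to prove, for $1\le k<N$, that

$$(x\cot x)^2\chi_{jk}(\hat t)\le\chi_{jk}(t),\qquad\text{where }x=k\eta,\quad t=k/j,\quad\hat t=\xi_k/\xi_j.\tag{18}$$

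If $k\ge j$, then $t(\sin x)/x\le\hat t\le t$. The function $t^4\chi_{jk}(t)$ is increasing, so $\chi_{jk}(\hat t)\le(x/\sin x)^4\chi_{jk}(t)$. The third inequality in (17) gives (18).

If $k<j$, then $t\le\hat t\le1$, and the first inequality in (17) gives $\hat t^2-t^2\le0.6x^2$. Here $\gamma_{jk}\le5/4$ and $\sigma+\gamma_{jk}\ge1$, so the numerator of $\chi_{jk}$ is at least $F$ on $[0,1]$. On that interval,

$$\frac{d\log\chi_{jk}}{d(t^2)}\le\frac{\sigma+\frac32\gamma_{jk}t-2t^2}{F(t)}\le1.$$

Thus $\chi_{jk}(\hat t)\le e^{0.6x^2}\chi_{jk}(t)$. The second inequality in (17) gives $(x\cot x)^2\le e^{-2x^2/3}$, and (18) follows. ∎

**Lemma 9** *For all $j\ge1$ and both parities, $\Sigma_j^K(\infty)>0$.*

*Proof* We drop the argument $\infty$.

*The case $j\ge3$.* Let $\hat\phi(\omega)=\operatorname{Re}\int_0^\infty\phi(t)e^{i\omega t}dt$. The zeros $\pm ie^{\pm i\psi}$ of $F$ lie outside the sector $0\le\arg t\le\pi/4$. For $\omega>0$ we may therefore integrate along $t=re^{i\pi/4}$. With $\ell=1+\sigma\kappa\le3/2$,

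$$\phi(t)=-\sigma-\gamma t+\ell t^2+\frac{\gamma t^3(\kappa+t^2)+t^4\big(\sigma-\ell(\kappa+t^2)\big)}{F(t)}.\tag{19}$$

On this ray $|\kappa+t^2|\le2|F(t)|$. Indeed, with $v=r^4$,

$$4|F(t)|^2-|\kappa+t^2|^2=4(1-v)^2-v+\kappa^2(4v-1).$$

This is affine in $\kappa^2\in[\frac12,4]$, and its values $4v^2-7v+\frac72$ and $4v^2+7v$ at the endpoints are nonnegative. Also $|\sigma-\ell(\kappa+t^2)|\le\ell|\kappa+t^2|$ on the ray. So the fraction in (19) has modulus at most $2\gamma r^3+3r^4$.

The even powers in the polynomial part of (19) do not contribute to the real part of the integral. Since $|e^{i\omega t}|=e^{-\omega r/\sqrt2}$, we obtain

$$|\hat\phi(\omega)-\gamma\omega^{-2}|\le48\gamma\,\omega^{-4}+408\,\omega^{-5}.\tag{20}$$

By Lemma 6, $\hat\phi(0)=0$. Poisson summation gives

$$\frac2j\sum_{k\in K}e_k^2\phi(k/j)=2\sum_{l\ge1}(\pm1)^l\hat\phi(\pi jl),$$

with the upper sign for even $K$. The leading term in (20) contributes $\gamma/(3j^2)$ for even $K$ and $-\gamma/(6j^2)$ for odd $K$. The remainder contributes at most

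$$\frac{16\gamma}{15j^4}+\frac{2.77}{j^5}<\frac{0.22\,\gamma}{j^2}$$

in modulus. This settles even $K$. For odd $K$, the weight $w_1$ adds

$$\frac\gamma{2j^2F(1/j)}\ge\frac{0.405\,\gamma}{j^2},$$

and $0.405-\frac16>0.22$.

*The cases $j=1,2$.* Comparing terms gives $4\Sigma_2^{\rm even}\ge\Sigma_1^{\rm even}+\Sigma_1^{\rm odd}$, so three sums remain.

In $j^2\Sigma_j^K=\sum e_k^2\phi_{jk}(k/j)$, replace $\sigma$ by $\frac14$ and $\gamma$ by $\bar\gamma=\frac54-\frac\varepsilon{10}$. This does not increase any term. The terms with $t=k/j>1$ remain positive, and in them we replace $F(t)$ by the larger $(1+t^2)^2$. Let $U$ and $W$ be the sums of $(t^2-\frac14)/(1+t^2)^2$ and of $t/(1+t^2)^2$ over these nodes $t>1$. The resulting lower bounds are:

| $j$, $K$ | lower bound for $j^2\Sigma_j^K$ | $U>$ | $W<$ | at $\varepsilon=0$ | at $\varepsilon=\frac54$ |
|---|---|---|---|---|---|
| 1, even | $-\frac18+U-\frac43\bar\gamma W$ | 0.3005 | 0.1034 | $>0.003$ | $>0.020$ |
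| 1, odd | $-\frac1{10}-\frac1{10(4-\varepsilon)}+U-\frac43\bar\gamma W$ | 0.2050 | 0.0442 | $>0.006$ | $>0.002$ |
| 2, odd | $-\frac3{20}-\frac{15}{4(25-4\varepsilon)}+U-\bar\gamma W$ | 0.6098 | 0.2394 | $>0.010$ | $>0.002$ |

The values of $U$ come from the partial fraction expansions of $\coth$ and $\tanh$, which give

$$\sum_{k\in K}e_k^2\frac{t^2-\frac14}{(1+t^2)^2}=\frac{\pi j}{32}\Big(\tanh\frac{\pi j}2\Big)^{\mp1}\Big(3\mp\frac{5\pi j}{\sinh\pi j}\Big),$$

with the upper signs for even $K$. The values of $W$ come from adding the first three terms and bounding the rest by the telescoping inequality

$$\frac{4k}{(j^2+k^2)^2}\le\frac1{j^2+k(k-2)}-\frac1{j^2+k(k+2)}.$$

Each lower bound in the table is concave in $\varepsilon$ and positive at both ends of $[0,\frac54]$. Hence it is positive throughout. ∎

**Theorem 3** *For a square with sides parallel to the axes, $\psi_*=\psi_0$ and $\Gamma=\Gamma_0$ on $(0,\psi_0]$. Its convergence factor $\rho_\square(\alpha)$ is therefore given for all $\alpha>0$ by (12), (13) and (16). In particular,*

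$$\nu\alpha_*=\sqrt{\frac{2(\pi-4\psi_0)}{\pi-2\psi_0}}=0.8887\ldots,\qquad\rho_\square(\alpha_*)=0.3846\ldots.$$

*Every Lipschitz polygon with sides parallel to the axes satisfies $\rho(\alpha)\ge\rho_\square(\alpha)$ for all $\alpha>0$.*

*Proof* Let $(\theta,a)$ be as in Lemma 6. Lemmas 7–9, with continuity at $\psi_0$, give

$$h_N(\theta)\ge a^2\qquad(2\le N\le\infty).\tag{21}$$

Now let $\Omega$ be any polygon as in the statement. Place the lowest of its leftmost vertices at the origin. Near that point $\Omega$ coincides with the positive quadrant. For $\delta>0$ put $G_\pm(x)=1/\zeta_\pm(x_1+\delta,x_2+\delta)$. As $\delta\to0$, the means of $G_\pm$ stay bounded, while

$$\frac{\|G_\pm\|^2}{\log(1/\delta)}\to\int_0^\infty\frac{dt}{|1\pm\mu t|^2}=\frac{\pi/2\pm\psi}{\cos\psi},$$

$$\frac{\langle G_+,G_-\rangle}{\log(1/\delta)}\to\int_0^\infty\frac{dt}{(1+\mu t)(1-\bar\mu t)}=-\frac{i\psi}{\sin\psi}.$$

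Subtracting the means and using (7), we get $\Gamma(\psi)\ge\Gamma_0(\psi)=1-2a^2/\theta$. Lemma 5 then gives $h(\theta)\le a^2$ for $\Omega$.

For the square, this and (21) give $h_\infty(\theta)=a^2$. The equality in Lemma 5 yields $\Gamma=\Gamma_0$, and Lemma 6 yields $\psi_*=\psi_0$. For the other polygons we have $h\le h_\infty$ on $[1,\infty)$. Since $\rho\ge m$ on every domain, the comparison follows from (6). ∎

**Theorem 4** *For the MAC scheme described above and every $\alpha>0$,*

$$\rho_N(\alpha)\le\rho_\square(\alpha)\quad\text{for all }N\ge2,\qquad\lim_{N\to\infty}\rho_N(\alpha)=\rho_\square(\alpha).$$

*For every $r>\rho_\square(\alpha)$ there is a constant $C$, depending only on $\nu\alpha$ and $r$, such that $\|\delta p^n\|\le Cr^n\|\delta p^1\|$ for all $n\ge1$ and all $N$.*

*Proof* By (21) and the proof of Theorem 3, $h_N\ge h_\infty$ on $[1,\infty)$. Letting $\theta\to\infty$ in Lemma 2 shows that the constants in (4) satisfy $\beta_N^2\ge\frac12(1-\Gamma_0(0^+))=\frac12-\frac1\pi$.

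The orthogonal direct sum of the pairs $(S_1,S_2)$ over all finite $N$ therefore satisfies (4), and its function $h$ is at least $h_\infty$. By Lemma 3, the direct sum of the matrices (3) has spectral radius at most $\rho_\square(\alpha)$. This proves the first inequality, and Gelfand's formula gives the uniform error bound.

For the limit, first let $\alpha>\alpha_*$. Extend the discrete operators $R_i$ by zero to all cosine modes. Since $\xi_k\ge2k/\pi$, formula (15) and dominated convergence show that they converge strongly to the undiscretized $R_i$. So do their square roots. The norm is lower semicontinuous under strong convergence, so $\limsup h_N\le h_\infty$. Hence $h_N\to h_\infty$ pointwise, and Lemmas 2 and 3 give $\rho_N\to\rho_\square$.

Now let $\alpha\le\alpha_*$, so that $\rho_\square=m$. By (15), $T$ differs by a matrix of rank at most $4N$ from the diagonal matrix $T_0$ with entries

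$$\frac{(a-s)(a-1+s)}{(a+s)(a+1-s)},\qquad s=s_{jk}.\tag{22}$$

Both matrices are contractions, so $|\operatorname{tr}T^{2l}-\operatorname{tr}T_0^{2l}|\le16lN$.

Fix $0<\delta<m$. The entries (22) are real, and those with $k/j$ sufficiently small have modulus at least $m-\delta$. They make up at least a fraction $c_\delta>0$ of all entries, with $c_\delta$ independent of $N$. Hence

$$\liminf_{N\to\infty}\rho_N^{2l}\ge\liminf_{N\to\infty}N^{-2}|\operatorname{tr}T^{2l}|\ge c_\delta(m-\delta)^{2l}.$$

Letting $l\to\infty$ and then $\delta\to0$ gives $\liminf\rho_N\ge m$. ∎

## 5 A numerical example

**Example 1** We compare the exact factors with the Fourier prediction, which is the maximum modulus of (22) over $0\le s\le1$. The entries of Table 1 are rounded values of the formulas in Theorems 1–3, not measurements.

**Table 1** Optimal parameters and convergence factors of (2)

| Problem | $\nu\alpha_*$ | $\rho(\alpha_*)$ | $\rho$ at $\nu\alpha=1$ | $\rho$ at $\nu\alpha=\sqrt3$ |
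|---|---|---|---|---|
| Fourier analysis | 1.732 | 0.072 | 0.333 | 0.072 |
| No-slip disk | 1.323 | 0.204 | 0.333 | 0.305 |
| No-slip square | 0.889 | 0.385 | 0.443 | 0.648 |

By Theorem 4, the last row is also the sharp mesh-independent statement for the Stokes driven cavity on uniform MAC grids. The Fourier parameter is almost twice the optimal one. In the fine-grid limit it needs asymptotically $2.2$ times as many iterations as $\alpha_*$, and about six times as many as Fourier analysis predicts.

## 6 Conclusions

For planar Stokes flow with no-slip walls, the convergence factor of the ADI method (2) is determined, for every parameter, by the angle (7). We computed the factor and the optimal parameter explicitly for the disk and the axis-parallel square, and showed that the factor of the square is the exact mesh-independent bound for the MAC scheme on uniform grids. The proofs use the symmetry of the $A_i$ and the presence of only two directions. They do not cover the Oseen problem, three-dimensional flow, or the second splitting of [1].
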